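# Finite-Time Resilient Leader-Follower Consensus in Time-Varying Networks Without Bounded Communication Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider followers that must acquire an eventually constant reference value from a set of leaders over a synchronous, time-varying directed network with noiseless $l$-hop relays. Agents know their current incoming and outgoing paths of at most $l$ hops, and each normal agent has at most $f$ Byzantine agents among its current $l$-hop in-neighbors. Yuan and Ishii obtained asymptotic consensus when a robustness property holds in each of a sequence of uniformly bounded time intervals. We remove the bound on the intervals. Our first algorithm uses bounded memory and reaches the reference exactly, in finite time and from arbitrary states, if every nonempty set of normal followers is robustly reached infinitely often. This condition is necessary for every deterministic algorithm that, from any state, never enlarges the range of the normal values. We then treat the larger class of deterministic algorithms that merely preserve an initial agreement on every network. For this class, we determine the exact graph condition and the earliest time by which each follower can be guaranteed to hold the reference. Our second algorithm attains this time on every graph sequence, using unbounded memory and exponential computation. The two conditions coincide for $l=1$ and differ for $l\ge2$, $f\ge1$.

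**Index Terms**—Byzantine agents, finite-time consensus, leader-follower network, self-stabilization, time-varying topology.

## I. Introduction

Agreement among networked agents is a basic task in multi-agent systems, and it must often be achieved while some agents misbehave. The mean subsequence reduced (MSR) algorithms do so by discarding extreme values before averaging [2], [3]. Relaying values over several hops weakens the connectivity that they need [4]. In the leader-follower version of the problem, the common value is prescribed by leaders, some of which may themselves be compromised.

A closely related problem is reliable broadcast. For static networks with locally bounded faults, the certified propagation algorithm (CPA) was introduced in [9] and studied further in [10]. Pagourtzis, Panagiotakos, and Sakavalas found exact solvability conditions under partial knowledge of a static topology [11], [12]. For dynamic networks, exact conditions are known when the total number of faults is bounded [13], [15], and there is a self-stabilizing solution [14]. The dynamic CPA of [16] assumes that a node meets at most $f$ faulty neighbors over its entire lifetime.

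In this paper, the bound $f$ applies only to the current neighborhood, so a follower may meet many more than $f$ adversaries over time. This is the model of Yuan and Ishii [1], who built on the time-varying results of [5]. Their main theorem states that the multi-hop weighted MSR (MW-MSR) algorithm converges asymptotically exactly on the jointly $(f+1)$-robust following graphs. That notion requires $f+1$ independent paths to enter every set of normal followers in each of a sequence of uniformly bounded intervals. Later work treats moving references on static graphs [6], and gives a sufficient condition for individual followers to converge on arbitrary graph sequences [7]. To our knowledge, no exact condition was known for arbitrary graph sequences in this model.

Our contributions are the following.

First, we replace bounded intervals by recurrence, and asymptotic convergence by exact convergence in finite time (Theorem 1). A new algorithm is needed, since MW-MSR can fail when the intervals grow logarithmically. Ours stores a fixed number of values and bounded counters, needs no initialization, and can be run with one extra bit per message. Like MW-MSR, it is *monotone*: it never enlarges the range of the normal values. We prove that it brings to the reference every follower for which any deterministic monotone algorithm can guarantee convergence. Under the condition of [1], with $N$ normal followers and intervals of length at most $K$, it finishes in $(N+1)K$ steps if its age counter has at least that range.

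Second, we weaken monotonicity to *safety*, which only asks that adversaries cannot disturb an initial agreement on any network. For deterministic safe algorithms, we obtain the exact graph condition and the optimal convergence time of each follower on each graph sequence (Theorem 2). The optimal algorithm is not efficient. For $l=1$, however, our bounded-memory algorithm already succeeds wherever a safe algorithm does.

Section II gives the model and the first algorithm. Section III introduces the graph conditions. Sections IV and V prove the two theorems. Section VI presents separating examples, and Section VII concludes the paper.

## II. Preliminaries and Problem Settings

### A. Graph Notions

Let $\mathcal G[k]=(\mathcal V,\mathcal E[k])$, $k\ge0$, be any sequence of directed graphs on $\mathcal V=\{1,\dots,n\}$, and fix $l\ge1$. A *path* is a sequence of at least $2$ and at most $l+1$ distinct nodes, leading from its source to its destination. It is *present* at time $k$ if all its edges lie in $\mathcal E[k]$. At most $\sum_{h=1}^l(n-1)^h\le n^l-1$ paths leave any node.

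Let $\mathcal P_i[k]$ be the set of present paths with destination $i$, and let $\mathcal N_i^{l-}[k]$ consist of $i$ and the nodes on these paths. A *cover* of $\mathcal Q\subseteq\mathcal P_i[k]$ is a subset of $\mathcal V\setminus\{i\}$ that meets every path in $\mathcal Q$. We write $\tau(\mathcal Q)$ for the smallest size of a cover. This is the minimum message cover of [4].

The *view* $\Gamma_i[k]$ is the set of edges on present paths that start or end at $i$. For $\mathcal S\subseteq\mathcal V$, put
$$\mathcal G^{\mathcal S}[k]=\Big(\mathcal V,\ \bigcup_{i\in\mathcal S}\Gamma_i[k]\Big).$$
Each $i\in\mathcal S$ has the same incoming paths, outgoing paths, and view in $\mathcal G^{\mathcal S}[k]$ as in $\mathcal G[k]$.

### B. System Model and Algorithm

The nodes are divided into leaders $\mathcal L$ and followers $\mathcal W$. An unknown fixed set $\mathcal A$, which may contain leaders, is adversarial. The other nodes form the normal set $\mathcal N$. Let $\mathcal W^{\mathcal N}=\mathcal W\cap\mathcal N$ and $N=|\mathcal W^{\mathcal N}|$.

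All algorithms are deterministic. The state of node $i$ consists of a value $x_i\in\mathbb R$ and a memory $y_i$ of any kind. At each step, the node sends along each present outgoing path a message determined by its state, its view, and the path. Intermediate nodes only forward messages. The node then computes its next state from its state, its view, and the messages received. The rules may depend on $i,n,f,l$ and on whether $i$ is a leader. In our necessity results, they may also depend on $k$ and $\mathcal L$.

A *run from $k_0$ with reference $r$* is an execution in which $x_d[k]=r$ for all normal leaders $d$ and all $k\ge k_0$. All other variables at time $k_0$, including memories, are arbitrary. The agents do not know $k_0$, which may be the time of the last reference change or transient fault.

**Problem 1.** An algorithm achieves *resilient leader-follower consensus* on $\mathcal G[k]$ if $x_i[k]\to r$ for all $i\in\mathcal W^{\mathcal N}$, for every $f$-local set $\mathcal A$ (Definition 2) and every run from any $k_0$. It does so *in finite time* if, in each run, $x_i[k]=r$ for all large $k$.

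**Definition 1.** *(Monotone and safe algorithms)* The following properties are required on every graph sequence, for every $f$-local $\mathcal A$, and under every attack.

- An algorithm is *monotone* if, whatever the states at time $k$, each normal follower satisfies
$$\min_{j\in\mathcal N}x_j[k]\le x_i[k+1]\le\max_{j\in\mathcal N}x_j[k].$$
- It is *safe* if there are default memories $y_j^0$ with the following property: in any run with reference $r$ in which each normal node $j$ starts from $(r,y_j^0)$, all normal followers keep the value $r$.

Monotone algorithms are safe. Monotonicity is the validity condition of [3], and it is the property shown for MW-MSR in [1, Lemma 1]. Safety adapts the notion used in [10], [11].

In our first algorithm, $D\ge0$ is an integer chosen by the designer, and $M=n^l$. Besides $x_i$, follower $i$ stores:

- an age $a_i\in\{0,\dots,D\}$;
- a token bit $b_P$ for each path $P$ leaving $i$;
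- a value $w_P$ and a token counter $c_P\in\{0,\dots,M\}$ for each path $P$ entering $i$.

> **Algorithm 1: Multi-hop Token Certification (MTC)**
>
> A leader $d$ has age $0$ and sends $(x_d,0,1)$ on every present outgoing path. At time $k$, follower $i$ acts as follows.
>
> **1) Send.** On each present outgoing path $P$, send $(x_i,a_i,b_P)$ and set $b_P\leftarrow0$.
>
> **2) Receive.** For each $P\in\mathcal P_i[k]$, let $(v_P,a_P,e_P)$ be the message, reading a missing or malformed one as $(0,D,0)$. If $v_P\ne w_P$, set $w_P\leftarrow v_P$ and $c_P\leftarrow0$. Then set $c_P\leftarrow\min\{c_P+e_P,M\}$.
>
> **3) Fire.** Let $\mathcal Q(v)=\{P\in\mathcal P_i[k]:v_P=v,\ c_P=M\}$. If $\tau(\mathcal Q(v))>f$ for some $v$, let $z$ be the least such $v$ and *fire*: set $c_P\leftarrow0$ for all $P\in\mathcal Q(z)$, and set $b_P\leftarrow1$ for all paths leaving $i$, present or not. Otherwise, let $z=x_i$.
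>
> **4) Update.** A pair $(v,a)$ with $a\in\{0,\dots,D-1\}$ is *eligible* if it equals $(x_i,a_i)$ or if
> $$\tau(\{P\in\mathcal P_i[k]:v_P=v,\ a_P\le a\})>f.$$
> If there is an eligible pair, take the one with least $a$, and then least $v$, and set $(x_i,a_i)\leftarrow(v,a+1)$. Otherwise, set $(x_i,a_i)\leftarrow(z,D)$.

Convergence comes from the tokens. A firing consumes more tokens than it creates, so a value that no normal leader replenishes eventually stops spreading, however long the links stay absent. The counting resembles a chip-firing game [19] in which chips are lost.

The ages serve only to accelerate convergence. They are a saturating form of the freshness indices of Mitra et al. [8], certified as in the CPA. With $D=0$, a message is a value and one bit. Values are only copied and compared, so MTC is a finite-state algorithm whenever the values lie in a finite set.

### C. Threat Model

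We use the threat model of [1].

**Definition 2.** *($f$-local set)* A set $\mathcal B$ is *$f$-local in a graph* if each node outside $\mathcal B$ can be reached within $l$ hops from at most $f$ nodes of $\mathcal B$. It is *$f$-local* for a graph sequence if this holds at every time.

Sets of size at most $f$ are always $f$-local, and deleting edges preserves $f$-locality.

**Assumption 1.** Each normal node knows $f$ and its current view.

**Assumption 2.** A destination knows the path of each message. A path is *normal* if it avoids $\mathcal A$, and it then delivers its message unchanged. On every other path, the omniscient adversaries choose the content.

For a normal node $i$ and $\mathcal Q\subseteq\mathcal P_i[k]$, we have
$$\tau(\mathcal Q)>f\ \Longrightarrow\ \mathcal Q\text{ contains a normal path},\tag{1}$$
since otherwise $\mathcal A\cap\mathcal N_i^{l-}[k]$ would be a cover of size at most $f$.

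## III. Recurrently Robust and Discerning Graphs

### A. Recurrently Robust Following Graphs

Fix an $f$-local set $\mathcal A$. For $i\in\mathcal S\subseteq\mathcal W^{\mathcal N}$, let $\mathcal Q_{i,\mathcal S}[k]$ be the set of normal paths in $\mathcal P_i[k]$ whose source is outside $\mathcal S$.

**Definition 3.** *(Starved sets)* The set $\mathcal S$ is *reached at time $k$* if $\tau(\mathcal Q_{i,\mathcal S}[k])>f$ for some $i\in\mathcal S$. It is *starved* if it is reached at only finitely many times.

Enlarging $\mathcal S$ can only shrink $\mathcal Q_{i,\mathcal S}[k]$. Hence a union of starved sets is starved, and there is a largest starved set $\mathcal S^*(\mathcal A)$, possibly empty.

**Definition 4.** *(Recurrently robust following graphs)* $\mathcal G[k]$ is a *recurrently $(f+1)$-robust following graph with $l$ hops* if $\mathcal S^*(\mathcal A)=\emptyset$ for every $f$-local $\mathcal A$.

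For comparison, a *jointly $(f+1)$-robust following graph* [1] has the following property for every $f$-local $\mathcal A$. Time splits into intervals of length at most some $K$. In each interval, every nonempty $\mathcal S\subseteq\mathcal W^{\mathcal N}$ has a node $i$ and a time $k$ for which $\mathcal Q_{i,\mathcal S}[k]$ contains $f+1$ paths that pairwise share only $i$.

### B. Discerning Graphs

The second condition asks whether a set of followers, after pooling its views, could still suspect all its normal in-neighbors outside the set. It is a time-varying counterpart of the cut condition in [12].

**Definition 5.** *(Discerning graphs)* A nonempty set $\mathcal S\subseteq\mathcal W^{\mathcal N}$ is *deceivable* if there is $\mathcal B\subseteq\mathcal V\setminus\mathcal S$ such that, for all large $k$:

1. every edge of $\mathcal G[k]$ entering $\mathcal S$ from outside starts in $\mathcal A\cup\mathcal B$;
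2. $\mathcal B$ is $f$-local in $\mathcal G^{\mathcal S}[k]$.

$\mathcal G[k]$ is *$f$-discerning with $l$ hops* if no $f$-local $\mathcal A$ admits a deceivable set.

The next lemma is proved in Appendix A.

**Lemma 1.** *For any $f\ge0$ and $l\ge1$:*

1. *In a jointly $(f+1)$-robust following graph, every nonempty $\mathcal S\subseteq\mathcal W^{\mathcal N}$ is reached in every interval. Hence the graph is recurrently $(f+1)$-robust.*
2. *A recurrently $(f+1)$-robust following graph is $f$-discerning.*
3. *If $l=1$, the converse of statement 2 holds.*

## IV. Resilient Leader-Follower Consensus with Bounded Memory

### A. Convergence Analysis

We begin with the behavior of values and ages.

**Lemma 2.** *The MTC algorithm is monotone. In a run from $k_0$ with reference $r$, every normal node $j$ satisfies*
$$x_j[k]\ne r\ \Longrightarrow\ a_j[k]\ge\min\{D,k-k_0\},\qquad k\ge k_0.\tag{2}$$
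*For $k\ge k_0+D$, every pair eligible at a normal follower has value $r$.*

*Proof.* By (1), the new value of a normal follower is its own value or one just received on a normal path. This proves monotonicity.

We prove (2) by induction, the case $k=k_0$ being trivial. Suppose that (2) holds at time $k$ and that $(v,a)$ is eligible with $v\ne r$. By (1), some normal node has value $v$ and age at most $a$. Thus $\min\{D,k-k_0\}\le a<D$, which gives
$$k-k_0\le a<D.$$
A follower that adopts this pair gets age at least $k+1-k_0$. A follower with no eligible pair gets age $D$. So (2) holds at time $k+1$. The last display is impossible when $k\ge k_0+D$, which proves the final claim. ∎

The following theorem is our first main result.

**Theorem 1.** *Consider any time-varying network $\mathcal G[k]$ with $l$-hop communication and an $f$-local set $\mathcal A$, under Assumptions 1 and 2.*

1. *For every monotone algorithm and every $\xi\ne r$, there is a run with reference $r$ in which all nodes of $\mathcal S^*(\mathcal A)$ keep the value $\xi$ forever.*
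2. *In every run of the MTC algorithm, with any $D\ge0$, each normal follower $i\notin\mathcal S^*(\mathcal A)$ has $x_i[k]=r$ for all large $k$.*
3. *Suppose that time splits into intervals of length at most $K$, in each of which every nonempty $\mathcal S\subseteq\mathcal W^{\mathcal N}$ is reached. If $D\ge(N+1)K$, then in every run of MTC from $k_0$, all normal followers hold $r$ from time $k_0+(N+1)K$ on.*

*Consequently, some monotone algorithm achieves resilient leader-follower consensus if and only if $\mathcal G[k]$ is a recurrently $(f+1)$-robust following graph with $l$ hops. In that case, MTC achieves it in finite time.*

*Proof.* *(Necessity)* Let $\mathcal S=\mathcal S^*(\mathcal A)$, and choose $k_0$ such that $\mathcal S$ is not reached at any $k\ge k_0$. Start every node of $\mathcal S$ with value $\xi$.

For $j\in\mathcal S$, let $\hat\sigma_j[k]$ be the actual state of $j$. For $j\in\mathcal V\setminus\mathcal S$, let it be a fixed state with value $\xi$. On each path that meets $\mathcal A$, the adversaries deliver the message that its source $j$ would send in state $\hat\sigma_j[k]$.

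Assume that all nodes of $\mathcal S$ hold $\xi$ at time $k$, and fix $i\in\mathcal S$. Let $\mathcal T$ be a cover of $\mathcal Q_{i,\mathcal S}[k]$ with $|\mathcal T|\le f$. A path in $\mathcal P_i[k]$ that avoids $\mathcal T$ either meets $\mathcal A$ or starts in $\mathcal S$. In both cases, it delivers the message of its source $j$ in state $\hat\sigma_j[k]$.

Now consider a second scenario at time $k$. The adversarial set is $\mathcal T$, which is $f$-local, and each $j\notin\mathcal T$ is in state $\hat\sigma_j[k]$. On paths that meet $\mathcal T$, the adversaries deliver the contents of the actual run. Node $i$ has the same state, view, and messages in both scenarios. All normal values in the second scenario equal $\xi$, so monotonicity forces $x_i[k+1]=\xi$. Statement 1 follows by induction.

*(Sufficiency)* We prove statement 2 in Steps 1 and 2, and statement 3 in Step 3.

**Step 1:** Call a firing of a normal follower *bad* if the follower ends that time step with a value other than $r$. We show that there are finitely many bad firings.

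Define the number of wrong tokens by
$$\Phi=\sum_{\substack{P\text{ normal, from a}\\ \text{follower }j\text{ with }x_j\ne r}}b_P\ +\sum_{\substack{P\text{ normal, to a}\\ \text{follower, with }w_P\ne r}}c_P .$$
Both sums include paths that are currently absent. We follow $\Phi$ through a time step $k\ge k_0+D$.

Consider operations 1 and 2 on a present normal path $P$. If its source holds $r$, then afterwards $w_P=r$ at a receiving follower, and $P$ contributes nothing. Otherwise, the source is a follower holding some $v\ne r$. Its bit is cleared, and at most that bit is added to $c_P$. The old content of $c_P$ survives only if $w_P=v$, in which case it was already counted. So these operations do not increase $\Phi$.

Operations 3 and 4 at follower $i$ change only its own variables. They change no $w_P$ and increase no $c_P$. There are three cases.

- If the new value is $r$, the outgoing bits of $i$ are not counted, and $\Phi$ does not increase.
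- If the new value is not $r$ and $i$ does not fire, there is no eligible pair, by Lemma 2. The value, bits, and counters of $i$ are unchanged.
- If the firing is bad, there is again no eligible pair, so the new value is $z\ne r$. By (1), $\mathcal Q(z)$ contains a normal path, and resetting its counter lowers $\Phi$ by $M$. The outgoing bits raise $\Phi$ by at most $M-1$.

Thus $\Phi$ is a nonnegative integer that never increases and that decreases at each bad firing. Hence there is a time $k_1\ge k_0+D$ from which no firing is bad.

**Step 2:** Let $\mathcal S$ be the set of normal followers that fire only finitely often. Any other normal follower fires after $k_1$ and then holds $r$. It keeps $r$, since a later change would require a bad firing or an eligible pair with a wrong value. It therefore suffices to show that $\mathcal S$ is starved, for then $\mathcal S\subseteq\mathcal S^*(\mathcal A)$.

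Suppose that $\mathcal S$ is reached infinitely often. There are finitely many nodes and path families. So there are $i\in\mathcal S$ and $\mathcal Q$ with $\tau(\mathcal Q)>f$ such that $\mathcal Q_{i,\mathcal S}[k]=\mathcal Q$ for infinitely many $k$.

Take $P\in\mathcal Q$. Its source is a normal leader or a normal follower that fires infinitely often. Hence all sufficiently late messages on $P$ carry $r$. Infinitely many of them carry the bit $1$: a leader always sends it, and a follower sets $b_P=1$ at each firing and keeps it until $P$ is next present.

Since $i$ eventually stops firing, $c_P$ is eventually never reset. It therefore reaches $M$ and stays there. At every sufficiently late time with $\mathcal Q_{i,\mathcal S}[k]=\mathcal Q$, we then have $\mathcal Q\subseteq\mathcal Q(r)$, and $i$ fires. This contradicts $i\in\mathcal S$ and proves statement 2.

**Step 3:** For $k_0<k\le k_0+D$, call a normal node $j$ *fresh* if $a_j[k]<k-k_0$. Normal leaders are fresh, and fresh nodes hold $r$ by (2). A fresh follower stays fresh in this time range, because its own pair is eligible and so its age grows by at most one per step.

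Take one of the given intervals, $[s,s')$, with $k_0<s$ and $s'\le k_0+D$. Let $\mathcal S$ be the set of normal followers that are not fresh at time $s$. If $\mathcal S\ne\emptyset$, then $\tau(\mathcal Q_{i,\mathcal S}[k])>f$ for some $i\in\mathcal S$ and $k\in[s,s')$. All sources of these paths are fresh, so $(r,k-k_0-1)$ is eligible at $i$. Thus $a_i[k+1]\le k-k_0$, and $i$ is fresh from time $k+1$.

The first interval that starts after $k_0$ starts by $k_0+K$. Hence all $N$ normal followers are fresh by time $k_0+(N+1)K\le k_0+D$. All normal nodes then hold $r$, and monotonicity keeps them there. ∎

**Remark 1.** The necessity proof uses only the given graph sequence. It therefore applies even to monotone algorithms that know the whole sequence in advance.

**Remark 2.** MTC does not need to know $n$. A follower can create the variables of a path when that path first appears, and replace $M$ by one plus its number of outgoing bits. These lists stop changing after finite time, and Steps 1 and 2 apply from then on. Lemma 2 and Step 3 do not involve $M$.

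### B. Comparisons with Related Works

By Lemma 1, Theorem 1 covers every network allowed by [1, Theorem 1]. Over $(N+1)K$ steps, the analysis in [1] reduces the error by the factor $1-\alpha^{(N+1)K}$, where $\alpha$ is a lower bound on the averaging weights. With $D\ge(N+1)K$, MTC removes the error in the same time. A smaller $D$ forfeits this time bound but not convergence.

**Remark 3.** The necessity claim in [1, Theorem 1] does not hold literally, because bounded intervals are not always needed even by MW-MSR. Let $2f+1$ leaders be linked to a single follower at the times $2^t$ only. At each such time, the retained values lie between the follower's value and $r$, and at least one equals $r$. The error shrinks by a fixed factor each time, although no bounded intervals exist. Example 1 shows that bounded intervals nevertheless cannot be replaced by recurrence for MW-MSR.

**Remark 4.** For $l=1$, Lee and Panagou [7] prove convergence for followers that are activated infinitely often. Activation spreads from the leaders within a single graph $\mathcal G[k]$, with threshold $2f+1$. Such followers lie outside $\mathcal S^*(\mathcal A)$. Indeed, whenever a node of $\mathcal S^*(\mathcal A)$ is activated, the first one has $f+1$ normal in-neighbors outside that set, so the set is reached. Example 1 shows that the inclusion can be strict.

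**Remark 5.** The double integrators of [1] can be handled by using $x_i$ as an internal target. With position $p_i$, velocity $q_i$, and sampling period $\Delta$, apply the input $u_i=-(p_i-x_i)/\Delta^2-3q_i/(2\Delta)$. Once $x_i=r$, each step multiplies $(p_i-r,q_i)^\top$ by
$$\begin{pmatrix}1/2&\Delta/4\\-1/\Delta&-1/2\end{pmatrix}.$$
The square of this matrix is zero, so the agent is at rest at $r$ two steps later.

## V. Time-Optimal Consensus Among Safe Algorithms

A monotone follower can move only as far as its current messages justify. In this section, we allow followers to act on evidence collected over time.

### A. Scapegoats and the Algorithm

Fix $\mathcal A$, $k_0$, and $i\in\mathcal W^{\mathcal N}$. For $\mathcal B\subseteq\mathcal V\setminus\{i\}$ and $k\ge k_0$, put $\mathcal C_k^k=\{i\}$. For $t=k-1,\dots,k_0$, put
$$\mathcal C_t^k=\mathcal C_{t+1}^k\cup\big\{\text{sources of paths present at }t\text{ that end in }\mathcal C_{t+1}^k\text{ and avoid }\mathcal A\cup\mathcal B\big\}.\tag{3}$$
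These are the nodes whose information at time $t$ can reach $i$ by time $k$ without passing through $\mathcal A\cup\mathcal B$.

**Definition 6.** *(Scapegoats)* The set $\mathcal B$ is a *scapegoat at time $k$* if $\mathcal C_{k_0}^k$ contains no leader and $\mathcal B$ is $f$-local in $\mathcal G^{\mathcal C_t^k}[t]$ for all $k_0\le t<k$. Let $T_i(\mathcal A,k_0)$ be the first time at which there is no scapegoat, or $\infty$ if there is no such time.

The empty set is a scapegoat at time $k_0$, so $T_i>k_0$. Since $\mathcal C_t^k\subseteq\mathcal C_t^{k+1}$, a scapegoat at some time is also one at all earlier times. There are finitely many sets $\mathcal B$, so one of them is a scapegoat at every $k<T_i$. For this set, define
$$\mathcal S_t=\bigcup_{t\le k<T_i}\mathcal C_t^k,\qquad k_0\le t<T_i.$$
Each union is increasing and is attained at a finite $k$. Hence $i\in\mathcal S_t\subseteq\mathcal W\setminus(\mathcal A\cup\mathcal B)$, and the following hold whenever $t+1<T_i$:

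- **(P1)** $\mathcal S_{t+1}\subseteq\mathcal S_t$, and every path present at $t$ that ends in $\mathcal S_{t+1}$ and avoids $\mathcal A\cup\mathcal B$ starts in $\mathcal S_t$.
- **(P2)** $\mathcal B$ is $f$-local in $\mathcal G^{\mathcal S_t}[t]$.

The next lemma is proved in Appendix B.

**Lemma 3.** *$\mathcal G[k]$ is $f$-discerning if and only if $T_i(\mathcal A,k_0)<\infty$ for all $f$-local $\mathcal A$, all $i\in\mathcal W^{\mathcal N}$, and all $k_0$.*

In our second algorithm, each node keeps a finite table of records $(U,m,\gamma,v)$. Here $U\subseteq\mathcal V$ is a label, $m\ge0$ is an integer age, $\gamma$ is an edge set, and $v\in\mathbb R\cup\{\bot\}$. The default table is empty. The labels follow [20], [13], and the pooling of views follows [12]. Reading only a recent part of the history, in order to recover from corrupted memory, is in the spirit of [18].

> **Algorithm 2: Joint-View Certification (JVC)**
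>
> At time $k$, every node $i$ performs operations 1 and 2. Followers also perform operation 3.
>
> **1) Record.** Increase every age in the table by one. Add $(\{i\},0,\Gamma_i[k],v)$, where $v=x_i[k]$ for a leader and $v=\bot$ for a follower.
>
> **2) Exchange.** Send the table on every present outgoing path. Then add each record received on a path $P$, after inserting the nodes of $P$ into its label. Ignore malformed messages.
>
> **3) Update.** For $\mathcal B\subseteq\mathcal V\setminus\{i\}$, let $\mathcal R(\mathcal B,m)$ be the set of records of age at most $m$ whose labels avoid $\mathcal B$.
>
> - $\mathcal B$ is *refuted at depth $m$* if, for some $m'\le m$, it is not $f$-local in the union of the edge sets of the records of age $m'$ in $\mathcal R(\mathcal B,m)$.
> - A real value $v$ occurring in the table is *confirmed at depth $m$* if, for every $\mathcal B$ not refuted at depth $m$, some record in $\mathcal R(\mathcal B,m)$ carries $v$.
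>
> If some value is confirmed, take the least depth at which this happens and set $x_i$ to the least value confirmed there. Otherwise, keep $x_i$.

The tables grow without bound, and operation 3 ranges over exponentially many sets. The purpose of the algorithm is to show that the lower bound below is attained.

### B. Convergence Analysis

**Theorem 2.** *Consider any time-varying network $\mathcal G[k]$ with $l$-hop communication and an $f$-local set $\mathcal A$, under Assumptions 1 and 2. Fix $k_0$ and $i\in\mathcal W^{\mathcal N}$, and let $T_i=T_i(\mathcal A,k_0)$.*

1. *For every safe algorithm and every $\xi\ne r$, there is a run from $k_0$ with reference $r$ and default memories in which $x_i[k]=\xi$ for all $k_0\le k<T_i$.*
2. *The JVC algorithm is safe. In each of its runs from $k_0$ with reference $r$, we have $x_i[k]=r$ for all $k\ge T_i$.*

*Consequently, some safe algorithm achieves resilient leader-follower consensus if and only if $\mathcal G[k]$ is $f$-discerning with $l$ hops. In that case, JVC achieves it in finite time.*

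*Proof.* *(Necessity)* We adapt the two-execution argument of [10]–[12]. Take $\mathcal B$ and $\mathcal S_t$ as above. Let $\mathcal G'[t]=\mathcal G^{\mathcal S_t}[t]$ when $t\ge k_0$ and $t+1<T_i$, and let $\mathcal G'[t]$ have no edges otherwise. By (P2), $\mathcal B$ is $f$-local for this sequence.

We construct two runs from $k_0$ together. In both, all memories have their defaults and all normal followers start with value $\xi$.

- Run $R$ uses $\mathcal G[t]$, adversaries $\mathcal A$, and reference $r$.
- Run $R'$ uses $\mathcal G'[t]$, adversaries $\mathcal B$, and reference $\xi$.

We claim that the attacks can be chosen so that each node of $\mathcal S_t$ has the same state at time $t$ in both runs. This holds at $k_0$, since these nodes are normal followers in both.

Assume the claim at time $t$, where $t+1<T_i$. The nodes of $\mathcal S_t$ have the same views and incident paths in both runs. For a present path $P$ ending at $j\in\mathcal S_{t+1}$, there are four cases.

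- If $P$ avoids $\mathcal A\cup\mathcal B$, its source lies in $\mathcal S_t$ by (P1), and the two contents agree.
- If $P$ meets $\mathcal A$ but not $\mathcal B$, it is normal in $R'$. The adversaries of $R$ deliver the content that it has in $R'$.
- If $P$ meets $\mathcal B$ but not $\mathcal A$, the adversaries of $R'$ deliver the content that it has in $R$.
- If $P$ meets both sets, the same fixed content is delivered in both runs.

On the remaining paths, the adversaries act arbitrarily. Node $j$ makes the same transition in both runs, which proves the claim. By safety, $i$ keeps the value $\xi$ in $R'$. Since $i\in\mathcal S_t$ for all $t<T_i$, it holds $\xi$ at those times in $R$ as well.

*(Sufficiency)* We first show that shallow confirmations are correct, and then that one occurs.

**Step 1:** Consider a record of age $m$ held at time $k$, after operation 1. Call it *genuine* if its edge set and value are those recorded by a normal node at time $k-m\ge k_0$.

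A record that stems from an initial table, and has traveled only on normal paths, has age at least $k-k_0+1$. A record received on any other path gets a node of $\mathcal A$ in its label, and normal nodes never shrink labels. By induction on $k$, every record at a normal node whose label avoids $\mathcal A$ is therefore genuine or has age greater than $k-k_0$. If the initial tables are empty, every such record is genuine.

Let $m\le k-k_0$. All records in $\mathcal R(\mathcal A,m)$ are genuine, and those of age $m'$ contain only edges of $\mathcal G[k-m']$. Thus $\mathcal A$ is not refuted at depth $m$. A value confirmed at that depth must then occur in a genuine record, so it equals $r$. With empty initial tables, this argument applies at every depth. Hence JVC is safe.

**Step 2:** Let $k\ge T_i$, and consider operation 3 of node $i$ at time $k-1$, with $m=k-1-k_0$. Fix any $\mathcal B\subseteq\mathcal V\setminus\{i\}$ and its sets $\mathcal C_t^k$.

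Take $j\in\mathcal C_t^k$ with $k_0\le t<k$, and follow the record that $j$ creates at time $t$. By (3) and induction on $s=t,\dots,k-1$, some node of $\mathcal C_{s+1}^k$ holds a copy at the end of time step $s$, with a label avoiding $\mathcal B$. So node $i$ has a copy of age $k-1-t$ in $\mathcal R(\mathcal B,m)$.

Since $\mathcal B$ is not a scapegoat at time $k$, one of two cases occurs.

- The set $\mathcal C_{k_0}^k$ contains a leader. This leader is normal, so $\mathcal R(\mathcal B,m)$ contains a record carrying $r$.
- The set $\mathcal B$ is not $f$-local in some $\mathcal G^{\mathcal C_t^k}[t]$. The records of age $k-1-t$ in $\mathcal R(\mathcal B,m)$ contain all edges of this graph, so $\mathcal B$ is refuted.

By Step 1, $\mathcal A$ is not refuted, so $r$ does occur in the table. Hence $r$ is confirmed at depth $m$. The depth selected by $i$ is at most $m$, and Step 1 gives $x_i[k]=r$.

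The final assertion follows from statements 1 and 2 and Lemma 3. ∎

Combining the two theorems with Lemma 1 gives the following.

**Corollary 1.** *Let $l=1$. If some safe algorithm achieves resilient leader-follower consensus on $\mathcal G[k]$, then MTC achieves it in finite time, for every $D\ge0$.*

**Remark 6.** Suppose that the normal leaders share an arbitrary signal $x_d[k]=\rho[k]$. Step 1 then shows that values confirmed at depth at most $k-k_0$ are leader values from time $k_0$ on, and Step 2 confirms $\rho[k_0]$. Thus JVC gives
$$x_i[k]\in\{\rho[t]:k_0\le t<k\}\quad\text{for all }k\ge T_i(\mathcal A,k_0).$$
Since $k_0$ is arbitrary, on an $f$-discerning graph the followers converge to the limit of any convergent reference.

## VI. Examples

The examples below are analytic. They separate the three graph conditions.

### A. Growing Intervals Defeat MW-MSR

**Example 1.** This example is of the kind known for linear consensus in directed graphs [17]. Let $f\ge0$ and $l\ge1$. Take $2f+1$ leaders and two follower groups $X$ and $Y$ of $2f+1$ nodes each. Round $t=1,2,\dots$ consists of:

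1. one step whose edges are all those from $\mathcal L$ to $X$;
2. $K_t=\lceil2\log_2(t+1)\rceil$ steps whose edges are all those from $Y$ to $X$;
3. one step whose edges are all those from $X$ to $Y$.

Fix an $f$-local $\mathcal A$ and a nonempty $\mathcal S\subseteq\mathcal W^{\mathcal N}$. If $\mathcal S$ meets $X$, it is reached in phase 1 of every round. Otherwise, it is reached in phase 3. The network is thus recurrently $(f+1)$-robust, and MTC succeeds in finite time.

Now run MW-MSR with $\mathcal A=\emptyset$, $r=0$, and all followers initially at $1$. Each group keeps a common nonnegative value, denoted by $x$ or $y$. A receiving node whose value differs from that of its senders discards $f$ of the $2f+1$ copies. It therefore gives weight $\lambda=1/(f+2)$ to its own value.

After phase 2, we have $x\ge(1-\lambda^{K_t})y$. So round $t$ multiplies $y$ by at least $1-\lambda^{K_t}\ge1-(t+1)^{-2}$. At all times,
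$$y\ge\prod_{t\ge1}\Big(1-\frac1{(t+1)^2}\Big)=\frac12 .$$
Hence MW-MSR fails without any attack. Under the algorithm of [7], again without attack, the nodes of $Y$ are never activated and never move.

### B. Followers with One In-Neighbor at a Time

**Example 2.** Let $f\ge1$ and $l\ge2$. Take $2f+1$ leaders, a follower $h$, and a nonempty set $Y$ of further followers. The network cycles through $2f+2$ graphs. In the first, all leaders point to $h$, and $h$ points to all of $Y$. In each of the others, a different single leader points to all of $Y$.

A node of $Y$ always has exactly one in-neighbor, so its incoming paths have a cover of size one. Thus $Y$ is starved for $\mathcal A=\emptyset$. By Theorem 1, no monotone algorithm succeeds here, even if it is designed for only one adversary.

Suppose that $\mathcal S$ is deceivable with some sets $\mathcal A$ and $\mathcal B$, and take $i\in\mathcal S$. Every leader points to $i$ infinitely often, so $\mathcal L\subseteq\mathcal A\cup\mathcal B$. In the first graph, all leaders are within two hops of $i$ along paths in its view. Hence $\mathcal A$ and $\mathcal B$ each contain at most $f$ leaders, a contradiction. The network is $f$-discerning, and JVC tolerates every $f$-local adversarial set.

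## VII. Conclusion

We have given exact graph conditions for resilient leader-follower consensus on arbitrary graph sequences, for deterministic monotone algorithms and for deterministic safe algorithms. Neither condition bounds the time between contacts. The first is attained in finite time with bounded memory, and the second is attained in optimal time for every follower.

Both algorithms test values for equality, so they rely on noiseless messages. It remains open whether bounded memory suffices on all $f$-discerning graphs when $l\ge2$, and how fast a bounded-memory algorithm can be when no bound on the intervals is known.

## Appendix

### A. Proof of Lemma 1

1) A cover of $f+1$ paths that pairwise share only their destination needs $f+1$ nodes. So every nonempty $\mathcal S$ is reached in each of infinitely many intervals.

2) Let $\mathcal S$ be deceivable with the set $\mathcal B$. Take $i\in\mathcal S$ and a large $k$. Every path in $\mathcal Q_{i,\mathcal S}[k]$ has an edge entering $\mathcal S$. The tail of this edge is normal, so it lies in $\mathcal B$. Thus $\mathcal B\cap\mathcal N_i^{l-}[k]$ is a cover. It has at most $f$ nodes, since $\mathcal B$ is $f$-local in $\mathcal G^{\mathcal S}[k]$, where $i$ has the same incoming paths. Hence $\mathcal S$ is a nonempty starved set.

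3) Let $l=1$, let $\mathcal S$ be nonempty and starved, and put $\mathcal B=\mathcal N\setminus\mathcal S$. Every edge entering $\mathcal S$ from outside starts in $\mathcal A\cup\mathcal B$. A node $i\in\mathcal S$ has exactly $\tau(\mathcal Q_{i,\mathcal S}[k])$ in-neighbors in $\mathcal B$, and this is at most $f$ for large $k$. Every edge of $\mathcal G^{\mathcal S}[k]$ has an end in $\mathcal S$, so a node of $\mathcal A$ has no in-neighbor in $\mathcal B$ in that graph. Thus $\mathcal B$ is $f$-local there, and $\mathcal S$ is deceivable. ∎

### B. Proof of Lemma 3

Suppose that $\mathcal S$ and $\mathcal B$ satisfy the conditions of Definition 5 from time $k_0$ on, and let $i\in\mathcal S$. From that time, any present path that ends in $\mathcal S$ and avoids $\mathcal A\cup\mathcal B$ lies within $\mathcal S$. So $\mathcal C_t^k\subseteq\mathcal S$ for all $k\ge t\ge k_0$. Hence $\mathcal B$ is a scapegoat at all times, and $T_i=\infty$.

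Conversely, suppose that $T_i=\infty$, and take $\mathcal B$ and $\mathcal S_t$ satisfying (P1) and (P2). The sets $\mathcal S_t$ decrease and contain $i$. For large $t$, they therefore equal a fixed nonempty set $\mathcal S\subseteq\mathcal W^{\mathcal N}\setminus\mathcal B$. Applied to one-hop paths, (P1) gives the first condition of Definition 5, and (P2) gives the second. So $\mathcal S$ is deceivable. ∎
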